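# The Price of Linearity in Maximum Set Estimation Over Boxes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic vector $x\in\mathbb R^m$ from $y=Hx+w$, where $H$ is known and $w$ is Gaussian noise. A maximum parameter set estimator keeps the mean-squared error (MSE) below a prescribed level on as large a set as possible. We determine how much larger a box can be covered by nonlinear estimators than by linear ones. For cubes, over all models whose Fisher information has condition number at most $\kappa$, the largest gain in side length is $\sqrt{2\ln d+O(\ln\ln d)}$, where $d=\min(m,\kappa)\to\infty$. For arbitrary boxes and unrestricted conditioning, the same formula holds with $d=m$. The largest ratio of linear to nonlinear minimax MSE is likewise $2\ln d+O(\ln\ln d)$. For complex data in circular noise, the constant 2 becomes 1. For real boxes, we also show that the largest gain in tolerable noise variance has order $\kappa$, and that the linear robustness is NP-hard to approximate within any factor below $\sqrt{\pi/2}$.**

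***Index Terms*—Box constraints, linear estimation, minimax mean squared error, nonlinear estimation.**

## I. Introduction

In many estimation problems, the acceptable error is easier to specify than the range of the unknown parameter. For this situation, Ben-Haim and Eldar [1] introduced the *maximum parameter set* (MPS) estimator, which meets an error requirement on the largest possible dilate of a given set. They also introduced the *maximum noise level* (MNL) estimator, which meets the requirement on a fixed set under the strongest possible noise. They name ellipsoids and boxes as examples of parameter sets, and construct linear estimators for ellipsoids. This paper asks how far linear maximum set estimators can be improved by allowing nonlinear ones.

Earlier comparisons of the two classes in Gaussian noise concern the minimax MSE on a fixed set. On ellipsoids, linear estimators are asymptotically optimal in Pinsker's setting [2], and are within a constant factor of optimal in general [3]. On an interval, they lose a factor of at most 1.25 [4], [5]; see [6] for recent computations. Donoho, Liu, and MacGibbon [5] extended this factor to boxes whose coordinates are observed in independent noise.

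For a box and a general matrix $H$, the closest result is due to Juditsky and Nemirovski [7]. They bound the ratio of the two minimax errors by a constant times $\ln(8mM/e)$, where $M$ is the squared radius of the box and $e$ is the nonlinear minimax MSE. This bound grows with the dimension and diverges as the noise vanishes. Their semidefinite relaxation can itself lose a logarithm on intersections of ellipsoids [8], but on boxes it loses at most $\pi/2$ [9].

Some logarithmic loss is nevertheless suggested by known geometry. Linear estimators perform poorly on $\ell_1$ balls [5], and these balls are sections of cubes of exponentially larger dimension. Central sections defined by random sign matrices are also understood up to constant factors [10]. We know of no earlier result that gives the exact loss on boxes or its dependence on conditioning.

We show that the MSE ratio on a cube is at most $2\ln d+O(\ln\ln d)$, where $d$ is the smaller of the dimension and the condition number. The same bound holds for the squared gain in side length, which is a stronger statement. It is independent of the noise level and, for well-conditioned models, of the dimension. We then construct an example attaining the bound, including the constant 2.

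Section II introduces the method through ellipsoids. The upper bound for boxes is proved in Section III, and the matching example is given in Section IV. Section V treats complex data and computation. The MNL estimator is studied in Section VI, and Section VII contains a discussion.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The notation $A\succeq B$ means that $A-B$ is positive semidefinite. Constants in $O(\cdot)$ are absolute. Data are real except in Section V-A.

## II. Gain From Nonlinearity: The Ellipsoidal Case

Consider the measurements
$$y=Hx+w,\qquad w\sim N(0,C_w),\tag{1}$$
where $H$ has full column rank and $C_w\succ0$. Let $J=H^TC_w^{-1}H$ and $\Sigma=J^{-1}$, and let $\kappa$ be the condition number of $J$. The least-squares (LS) estimator has covariance $\Sigma$ and MSE $\epsilon_0=\operatorname{Tr}\Sigma$.

Let $\mathcal U_L=L\,\mathcal U_1$, where $\mathcal U_1$ is a centered ellipsoid or box. Denote by $e_{\rm lin}(L)$ and $e_{\rm all}(L)$ the minimax MSE over $\mathcal U_L$ among linear estimators and among all measurable estimators, respectively.

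*Definition 1:* Fix $0<\epsilon<\epsilon_0$. Following [1], the *parameter robustness* of an estimator is the supremum of those $L$ for which its MSE is at most $\epsilon$ throughout $\mathcal U_L$. Let $L_{\rm lin}$ and $L_{\rm all}$ be the suprema of the robustness over the two classes. The *gain* is $L_{\rm all}/L_{\rm lin}$.

The squared bias of a linear estimator is quadratic in $x$, so
$$e_{\rm lin}(\gamma L)\le\gamma^2e_{\rm lin}(L),\qquad\gamma\ge1.\tag{2}$$
Our upper bounds take the form
$$e_{\rm all}(\gamma L)\ge e_{\rm lin}(L)\quad\text{for all }L>0.\tag{3}$$
Since the linear minimax error is attained, (3) bounds the gain by $\gamma$. Together with (2), it also gives $e_{\rm lin}(L)\le\gamma^2e_{\rm all}(L)$.

We use two standard tools. First, for $S\succeq0$, define
$$\begin{aligned}f(S)&=\min_G\operatorname{Tr}\left[GC_wG^T+(I-GH)S(I-GH)^T\right]\\&=\operatorname{Tr}\left[S(S+\Sigma)^{-1}\Sigma\right].\end{aligned}$$
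This function is continuous and concave, and it equals $\operatorname{Tr}(J+S^{-1})^{-1}$ when $S\succ0$. The minimax theorem gives (see [11])
$$e_{\rm lin}(L)=\max_{S\in\mathcal S_L}f(S),\qquad\mathcal S_L=\operatorname{conv}\{xx^T:x\in\mathcal U_L\}.\tag{4}$$
Positive definite matrices are dense in $\mathcal S_L$.

Second, let $p$ be a probability density supported in $\mathcal U_L$, with $\sqrt p$ Lipschitz on $\mathbb R^m$. Write $I_p=\int\nabla p\,\nabla p^T/p$ for its Fisher information matrix. The van Trees inequality [12] gives
$$e_{\rm all}(L)\ge\operatorname{Tr}(J+I_p)^{-1}.\tag{5}$$

For ellipsoids, these tools reduce the question to the scalar results of Levit [13] and Bickel [14].

*Theorem 1:* For $\mathcal U_L=\{x:x^TTx\le L^2\}$ with $T\succ0$, the gain is at most $\pi$. No smaller constant holds for all models.

*Proof:* Let $S\in\mathcal S_L$ be positive definite. Write $S^{1/2}TS^{1/2}=Q\operatorname{diag}(\lambda_i)Q^T$ with $Q$ orthogonal, so that $\sum\lambda_i\le L^2$. Let $u$ have independent entries with density $\pi^{-1}\cos^2(u_i/2)$ on $[-\pi,\pi]$. Each entry has Fisher information 1. Hence the density of $x=S^{1/2}Qu$ has Fisher information $S^{-1}$, while $x^TTx=\sum\lambda_iu_i^2\le\pi^2L^2$. Equations (4) and (5) give (3) with $\gamma=\pi$.

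For $m=J=T=1$, we have $e_{\rm lin}(L)=1-1/(1+L^2)$, whereas $e_{\rm all}(L)=1-(\pi^2+o(1))/L^2$ as $L\to\infty$ [13], [14]. The gain therefore tends to $\pi$ as $\epsilon\to1$. ■

## III. Upper Bound for Boxes

From now on, $\mathcal U_L=\{x:|x_i|\le Lb_i\ \forall i\}$, where $b_i>0$. The box is a *cube* if all $b_i$ are equal.

*Theorem 2:* Let $d=m$ for a general box, and let $d=\min(m,\kappa)$ for a cube. Put $\ell=2\ln d$ and
$$\gamma^2=\ell+4\ln(\ell+2)+25.\tag{6}$$
Then (3) holds. In particular, the gain is at most $\gamma$, and $e_{\rm lin}(L)\le\gamma^2e_{\rm all}(L)$ for every $L$.

The proof rests on two lemmas. The first confines a Gaussian prior to a cube at a cost that does not depend on the dimension. Its monotonicity step is the one underlying Šidák's inequality [15].

*Lemma 1:* Let $R\succ0$ satisfy $R_{ii}\le1$, and let $a\ge2$. There is a density $p$ supported in $\{\|x\|_\infty\le a+1/a\}$, with $\sqrt p$ Lipschitz, such that
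$$I_p\preceq R^{-1}+\theta I,\qquad\theta=6a^2e^{-a^2/2}.$$

*Proof:* Let $\omega=\pi a/2$. Define $\chi(u)=1$ for $|u|\le a$, $\chi(u)=\cos(\omega(|u|-a))$ for $a<|u|<a+1/a$, and $\chi(u)=0$ otherwise. Set
$$p(x)=Z^{-1}\phi_R(x)\prod_i\chi(x_i)^2,$$
where $\phi_R$ is the $N(0,R)$ density and $Z$ normalizes $p$.

The density has compact support and a Lipschitz gradient, so $\int\nabla^2p=0$. Consequently, $I_p=-\int p\,\nabla^2\ln p$. On the tapered region, $-(\ln\chi^2)''=2\omega^2/\chi^2$. It follows that $I_p=R^{-1}+\operatorname{diag}(\theta_i)$, where
$$\theta_i\le\frac{2\omega^2}{Z}E\left[1_{\{|x_i|>a\}}F_i(x_i)\right],\qquad F_i(u)=E\Big[\prod_{j\ne i}\chi(x_j)^2\,\Big|\,x_i=u\Big].$$
Here and in the rest of this proof, $x\sim N(0,R)$.

The function $\chi$ is even and log-concave. Marginals of log-concave functions are log-concave [16], so $F_i$ is also even and log-concave. It is therefore nonincreasing in $|u|$. The expectation in the bound for $\theta_i$ is thus at most $F_i(a)\Pr(|x_i|>a)$, while $Z\ge F_i(a)\Pr(|x_i|\le a)$. Since $\Pr(|x_i|>a)\le e^{-a^2/2}$,
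$$\theta_i\le\frac{\pi^2a^2}{2}\cdot\frac{e^{-a^2/2}}{1-e^{-2}}\le\theta.\qquad■$$

The second lemma limits the effect of the added term $\theta I$ on the error.

*Lemma 2:* Suppose that $S\succ0$, $\operatorname{Tr}S\le\tau m$, and $f(S)\ge f(\tau I)$. Then $P=(J+S^{-1})^{-1}$ satisfies
$$\operatorname{Tr}P^2\le2\kappa\tau\operatorname{Tr}(PS^{-1}P).$$

*Proof:* Dividing $S$, $\Sigma$, and $P$ by $\tau$, we may assume $\tau=1$. Let $s$ be the smallest eigenvalue of $\Sigma$. Then $\operatorname{Tr}P\ge f(I)\ge ms/(1+s)$, that is,
$$m\le(1+1/s)\operatorname{Tr}P.\tag{7}$$
By Cauchy–Schwarz, $(\operatorname{Tr}P)^2\le\operatorname{Tr}S\cdot\operatorname{Tr}(PS^{-1}P)$. With (7), this yields
$$\operatorname{Tr}P\le(1+1/s)\operatorname{Tr}(PS^{-1}P).\tag{8}$$

Since $P\preceq\Sigma$, we have $\operatorname{Tr}P^2\le\kappa s\operatorname{Tr}P$. Also, $0\prec S^{-1}\preceq P^{-1}-I/(\kappa s)$, and inversion gives $S\succeq P+P^2/(\kappa s)$. Taking traces and using (7),
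$$\operatorname{Tr}P^2\le\kappa s\,(m-\operatorname{Tr}P)\le\kappa\operatorname{Tr}P.$$
Thus $\operatorname{Tr}P^2\le\kappa\min(s,1)\operatorname{Tr}P$. The claim follows from (8), because $\min(s,1)(1+1/s)\le2$. ■

*Proof of Theorem 2:* Let $D=L^2\operatorname{diag}(b_i^2)$. Averaging over the vertices of the box shows that $D\in\mathcal S_L$. By (4), it suffices to prove $e_{\rm all}(\gamma L)\ge f(S)$ for positive definite $S$ with $S_{ii}\le D_{ii}$ and $f(S)\ge f(D)$.

For such $S$, the matrix $P=(J+S^{-1})^{-1}$ satisfies
$$\operatorname{Tr}(PD^{-1}P)\le2d\operatorname{Tr}(PS^{-1}P).\tag{9}$$
When $d=m$, this holds because $\operatorname{Tr}(D^{-1}S)\le m$ implies $S\preceq mD$. For a cube with $d=\kappa$, it is Lemma 2.

Choose $a^2=\ell+4\ln(\ell+2)+8$, and put $\rho=1+2d\theta$ with $\theta$ as in Lemma 1. Apply that lemma to $R=D^{-1/2}SD^{-1/2}$, and transform the resulting prior by $\sqrt\rho\,D^{1/2}$. We obtain a prior supported in $\sqrt\rho\,(a+1/a)\,\mathcal U_L$ whose Fisher information is at most $(S^{-1}+\theta D^{-1})/\rho$.

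The convex function $X\mapsto\operatorname{Tr}X^{-1}$ lies above its tangent at $P^{-1}$. Hence, by (9),
$$\begin{aligned}\operatorname{Tr}\Big(J+\frac{S^{-1}+\theta D^{-1}}\rho\Big)^{-1}&\ge\operatorname{Tr}P+\frac{(\rho-1)\operatorname{Tr}(PS^{-1}P)-\theta\operatorname{Tr}(PD^{-1}P)}\rho\\&\ge f(S).\end{aligned}$$

It remains to check the support. We have $10\le a^2\le e^2(\ell+2)$, so $a^2\ge\ell+4\ln a^2$. This means $d\,e^{-a^2/2}\le a^{-4}$, and therefore $\rho\le1+12/a^2$. Consequently,
$$\rho\,(a+1/a)^2\le a^2+14+25/a^2+12/a^4\le a^2+17=\gamma^2.$$
The prior is supported in $\mathcal U_{\gamma L}$, and (5) completes the proof. ■

## IV. An Example Attaining the Bound

*Theorem 3:* There are absolute constants $C$ and $d_0$ with the following property. Given $m$ and $\kappa$ with $d=\min(m,\kappa)\ge d_0$, there is a model (1) with $H=I_m$ and condition number at most $\kappa$, and there are $L>0$ and $\epsilon\in(0,\epsilon_0)$, such that for the cube,
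$$\min\left\{\frac{e_{\rm lin}(L)}{e_{\rm all}(L)},\ \frac{L_{\rm all}^2}{L_{\rm lin}^2}\right\}\ge2\ln d-C\ln\ln d.$$

The noise in the example consists of $k$ interferers with $\pm1$ signatures, together with weak white noise. The signatures are vertices of the cube, which defeats linear estimators. A nonlinear estimator can first locate $x$ near a $k$-dimensional slice of the cube and then search within that slice. We will arrange for every slice to be covered by relatively few small balls. Off-center slices must be treated directly, since comparing them with the central slice would lose the constant 2.

Throughout this section, $t$ is sufficiently large, $k$ is the power of two in $[t^{20},2t^{20})$, and
$$\delta=t^{-3},\qquad n=\lceil e^{t^2/2}\rceil,\qquad q=\lceil nk^2t^5\rceil.$$

### A. Choice of Signs

Call a family of unit vectors in $\mathbb R^k$ *incoherent* if all their coordinates and all their pairwise inner products are at most $\delta$ in absolute value.

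*Lemma 3:* There are $\xi_1,\dots,\xi_q\in\{\pm1\}^k$ such that, for every incoherent family $u_1,\dots,u_{2n}$, there exist $i$ and $j\le n<l$ with $\xi_i^Tu_j\ge t$ and $\xi_i^Tu_l\ge t$.

*Proof:* Fix an incoherent family. Let $\xi$ be uniform on $\{\pm1\}^k$, and let $E_j=\{\xi^Tu_j\ge t\}$. Below, $c_1$ and $c_2$ are positive absolute constants.

We first show that, for $j\ne l$,
$$\Pr(E_j\cap E_l)\ge c_1t^{-2}e^{-t^2}.\tag{10}$$
Let $h=t(u_j+u_l)$, so that $\|h\|_\infty\le2t^{-2}$ and $\|h\|^2=2t^2+O(1/t)$. Let $Q$ be the law with density $e^{h^T\xi}/\prod_r\cosh h_r$ relative to the uniform law. Under $Q$, the signs are independent with means $\tanh h_r=h_r+O(|h_r|^3)$. The vector $\zeta=(\xi^Tu_j,\xi^Tu_l)$ therefore has mean $(t,t)+O(t^{-2})$ and covariance $I+O(t^{-3})$. The third absolute moments of its centered summands add up to $O(\delta)$.

By the bivariate Berry–Esseen theorem [17], the probability of any convex set differs from its Gaussian counterpart by at most a constant times the sum of the standardized third moments. Hence
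$$Q\left(\zeta\in[t,t+1/t]^2\right)\ge\frac{1-o(1)}{2\pi t^2}-O(t^{-3})\ge\frac1{7t^2}.$$
On this event, $h^T\xi\le2t^2+2$. Moreover,
$$\sum_r\ln\cosh h_r\ge\sum_r\left(h_r^2/2-h_r^4/12\right)=t^2-o(1).$$
Changing back to the uniform law proves (10).

Next, a sum of $r\le4$ distinct members of the family has squared norm at most $r(1+3\delta)$. By Hoeffding's inequality, the corresponding $r$ events occur together with probability at most
$$\exp\left(-\frac{rt^2}{2(1+3\delta)}\right)\le2e^{-rt^2/2}.$$
Let $N$ count the pairs $j\le n<l$ for which $E_j\cap E_l$ occurs. Since $1\le ne^{-t^2/2}\le2$, we obtain $EN\ge c_1t^{-2}$ and $EN^2\le2(2^2+2\cdot2^3+2^4)=72$. Thus
$$\Pr(N>0)\ge(EN)^2/EN^2\ge c_2t^{-4}.$$

Finally, half-spaces in $\mathbb R^k$ have VC dimension $k+1$. By Sauer's lemma, they cut out at most $(2^k+1)^{k+1}\le e^{k^2}$ subsets of $\{\pm1\}^k$. As the family varies, there are therefore at most $e^{2nk^2}$ different events $\{N>0\}$. The probability that $q$ independent sign vectors all miss some one of these events is at most $\exp(2nk^2-c_2qt^{-4})<1$. ■

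### B. Covering the Slices

We turn Lemma 3 into a covering by a greedy procedure similar to matching pursuit [18], with a dictionary that depends on the current point.

*Lemma 4:* Let $K\subset\mathbb R^k$ be nonempty with diameter at most 2. Suppose that $|\xi_i^T(z-z')|\le2$ for all $z,z'\in K$ and all $i$. Then $K$ is covered by at most $\exp(4t^{10})$ closed balls of radius $1/t$.

*Proof:* Fix any $a\in\mathbb R^k$, and consider the directions $(z-a)/\|z-a\|$ of points $z\in K$ with $\|z-a\|>1/t$. No $2n$ of these directions are incoherent. Otherwise, negating the last $n$ and applying Lemma 3 would give $z,z'\in K$ with $\xi_i^T(z-a)>1$ and $\xi_i^T(z'-a)<-1$, contrary to the hypothesis.

Choose a maximal incoherent family of these directions, and add the $k$ coordinate vectors. The resulting set $\mathcal D(a)$ has fewer than $2n+k$ elements. By maximality, each of the directions has an inner product exceeding $\delta$ in absolute value with some $v\in\mathcal D(a)$. Thus, whenever $z\in K$ and $\|z-a\|>1/t$, one of the points $a'=a\pm t^{-4}v$, $v\in\mathcal D(a)$, satisfies
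$$\|z-a'\|^2\le\|z-a\|^2-2t^{-4}\delta/t+t^{-8}=\|z-a\|^2-t^{-8}.$$

Start from a fixed point of $K$. Every $z\in K$ can then be approached to within $1/t$ in at most $4t^8$ such steps. The number of points reachable in this many steps is at most $(4n+2k)^{4t^8}\le\exp(4t^{10})$. ■

### C. Proof of Theorem 3

Choose $t$ by $t^{66}e^{t^2/2}=d$. Then $t^2=2\ln d-O(\ln\ln d)$ and $m_0:=kq\le d$. We first work in dimension $m_0$.

Let $W$ be a $k\times k$ Hadamard matrix whose first row consists of ones. Form $V$ by stacking the matrices $W\operatorname{diag}(\xi_i)$, $1\le i\le q$. Then $V$ has entries $\pm1$, its rows include every $\xi_i^T$, and $V^TV=m_0I$. Set
$$y=x+\sigma Vg+\nu g',\qquad\sigma=t^{-9},\quad\nu=t^{-4},\tag{11}$$
where $g$ and $g'$ are independent standard Gaussian vectors. The condition number is $1+m_0t^{-10}\le d$. Take $b_i=1$ and $L=1-2t^{-2}$.

*Linear estimators:* The columns of $LV$ lie in $\mathcal U_L$, so $S=L^2VV^T/k\in\mathcal S_L$. On the range of $V$, the matrices $S$ and $\Sigma$ have eigenvalues $L^2m_0/k$ and $\sigma^2m_0+\nu^2$, respectively. Since $k\sigma^2\ge t^2$, (4) gives
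$$e_{\rm lin}(L)\ge m_0L^2\frac{k\sigma^2}{L^2+k\sigma^2}=m_0\left(1-O(t^{-2})\right).\tag{12}$$

*A nonlinear estimator:* Write $x+\nu g'=c+Vz$ with $V^Tc=0$. From $y$ we can compute both
$$c=y-VV^Ty/m_0\qquad\text{and}\qquad z+\sigma g=V^Ty/m_0.$$
Round each entry of $c$ to the nearest multiple of $t^{-2}$, obtaining $\bar c$, and let
$$K(\bar c)=\{z':\|\bar c+Vz'\|_\infty\le1\}.$$
If this set is empty, put $\hat x=0$. Otherwise, the difference $u$ of any two of its points satisfies $\|Vu\|_\infty\le2$. Hence $|\xi_i^Tu|\le2$ and $m_0\|u\|^2=\|Vu\|^2\le4m_0$, so Lemma 4 applies.

Fix such a covering for each $\bar c$, discarding balls that miss $K(\bar c)$. Let $\hat a$ be the center nearest to $z+\sigma g$, and let $\hat x$ be the projection of $c+V\hat a$ onto $\mathcal U_L$. This estimator is measurable because $\bar c$ takes countably many values.

Fix $x\in\mathcal U_L$, and condition on a value of $g'$ with $\|g'\|_\infty\le t^2$. Then $z\in K(\bar c)$, and neither $z$ nor $\bar c$ depends on $g$. Some center $a^*$ lies within $1/t$ of $z$, and the definition of $\hat a$ gives
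$$\|\hat a-z\|^2\le\|a^*-z\|^2+2\sigma g^T(\hat a-a^*).$$
There are at most $\exp(4t^{10})$ centers, all within distance 4 of $a^*$. The Gaussian maximal inequality therefore yields
$$E\left[\|\hat a-z\|^2\mid g'\right]\le t^{-2}+8\sigma\sqrt{8t^{10}}\le t^{-2}+23t^{-4}.$$

For these values of $g'$, we have $\|\hat x-x\|\le\sqrt{m_0}\,\|\hat a-z\|+\nu\|g'\|$. The remaining values have probability at most $m_0e^{-t^4/2}=O(t^{-4})$, and the squared error never exceeds $4m_0$. By Minkowski's inequality,
$$\sup_{x\in\mathcal U_L}E\|\hat x-x\|^2\le m_0t^{-2}\left(1+O(t^{-2})\right).\tag{13}$$

*Passing to dimension $m$:* Take $\lfloor m/m_0\rfloor$ independent copies of (11). Observe each remaining coordinate in independent noise of variance $\nu^2$, and estimate it by its observation. The condition number is unchanged. Bound (12) adds over the copies, since independent random signs on the blocks give a block-diagonal $S\in\mathcal S_L$. Bound (13) also adds, and the remaining coordinates contribute at most $m_0t^{-8}$.

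We thus have an estimator whose worst-case MSE on $\mathcal U_L$ is at most some $\epsilon$ with $e_{\rm lin}(L)>\gamma^2\epsilon$, where $\gamma^2=t^2-O(1)$. In particular, $\epsilon<\epsilon_0$ and $L_{\rm all}\ge L$. By (2), $e_{\rm lin}(L/\gamma)>\epsilon$, so $L_{\rm lin}\le L/\gamma$. ■

## V. Complex Data and Computation

### A. Complex Boxes

The model of [1] is complex. In that setting, the leading constant is halved.

*Theorem 4:* Let $x\in\mathbb C^m$, let $H$ be complex, and let the noise be circular Gaussian. For the boxes $|x_i|\le Lb_i$, Theorem 2 holds with $\ell=\ln d$, and Theorem 3 holds with $\ln d-C\ln\ln d$ on the right-hand side.

*Proof:* Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Both $f$ and $\mathcal S_L$ are invariant under a common phase rotation. By concavity, we may therefore take $S$ to be invariant as well, so that $N(0,S)$ is circular.

In Lemma 1, use the factors $\chi(|x_i|)^2$. On the tapered region, the Hessian of $-\ln\chi(|x_i|)^2$ has eigenvalues $2\omega^2/\chi^2$ and $2\omega\tan(\omega(|x_i|-a))/|x_i|$. The second is no larger than the first. Each $F_i$ is log-concave and rotation invariant, hence nonincreasing in $|x_i|$. Now $\Pr(|x_i|>a)\le e^{-a^2}$, so the lemma holds with $\theta=6a^2e^{-a^2}$.

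Repeat each entry of $D$ twice. Then $D/2\in\mathcal S_L$, so we may assume $f(S)\ge f(D/2)$. Inequality (9) follows from $\operatorname{Tr}(D^{-1}S)\le m$ or, for cubes, from Lemma 2 in dimension $2m$ with $\tau I=D/2$. With $\ell=\ln d$, we have $d\,e^{-a^2}\le a^{-4}$, and the rest of the upper bound is unchanged.

For the example, regard $\xi_i$ as a vector $\tilde\xi_i\in\mathbb C^{k/2}$. Form $V$ from the blocks $W\operatorname{diag}(\tilde\xi_i)^*/\sqrt2$, where $W$ now has order $k/2$, and take $g,g'$ circular. The entries of $V$ have unit modulus, and $V^*V=m_0I$ with $m_0=qk/2$. Thus (12) holds with $k/2$ in place of $k$.

The first entry of the $i$th block of $Vu$ has real part $\xi_i^Tu/\sqrt2$. Rounding the real and imaginary parts of $c$ separately, we can therefore apply Lemma 4 to $K(\bar c)/\sqrt2$. The covering radius of $K(\bar c)$ becomes $\sqrt2/t$, and the bound (13) doubles. The resulting ratio is $t^2/2-O(1)$. ■

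### B. Computing the Linear Robustness

For ellipsoids, [1, Th. 1] computes $L_{\rm lin}$ efficiently. For real boxes, one can use bisection on $L$ with the semidefinite relaxation of [7],
$$\begin{aligned}\min_{G,\lambda}\quad&\operatorname{Tr}(GC_wG^T)+L^2\sum_i\lambda_ib_i^2\\\text{s.t.}\quad&(I-GH)^T(I-GH)\preceq\operatorname{diag}(\lambda).\end{aligned}\tag{14}$$
This overestimates the worst squared bias by a factor of at most $\pi/2$ [9], so it certifies a robustness of at least $\sqrt{2/\pi}\,L_{\rm lin}$.

By duality, (14) equals the maximum of $f(S)$ subject to $S\succeq0$ and $S_{ii}\le L^2b_i^2$. These are the only constraints on $S$ used in proving Theorem 2. Hence (14) also certifies a robustness of at least $L_{\rm all}/\gamma$, with $\gamma$ as in (6).

A short reduction shows that the factor $\sqrt{\pi/2}$ cannot be improved efficiently unless P = NP.

*Theorem 5:* For real boxes, it is NP-hard to approximate $L_{\rm lin}$ within any fixed factor smaller than $\sqrt{\pi/2}$.

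*Proof:* Briët, Regev, and Saket [19] proved that, for a $p\times r$ matrix $A$, approximating $N=\max_{\|u\|_\infty\le1}\|Au\|$ within any such factor is NP-hard. Fix a small $\eta>0$. Scale $A$ so that some entry has square at least $r/\eta$, which gives $r\le\eta N^2$.

Let $x=(u,v)$, with box weights 1 for $u$ and $\sum_{i,j}|A_{ij}|$ for $v$. Observe $y_1=u+w_1$ and $y_2=v-Au+w_2$, where the noises are independent with covariances $I$ and $(\eta/p)I$. Take $\epsilon=1$.

The estimator $(0,y_2)$ has worst-case MSE at most $(1+\eta)L^2N^2+\eta$. Conversely, let $u^*$ attain $N$, and put $x=L(u^*,Au^*)\in\mathcal U_L$. Then
$$e_{\rm lin}(L)\ge f(xx^T)=\frac{\|x\|^2}{1+x^TJx}\ge\frac{L^2N^2}{1+\eta L^2N^2}.$$
It follows that $(1-\eta)/(1+\eta)\le L_{\rm lin}^2N^2\le1/(1-\eta)$. Since $\eta$ is arbitrary, the hardness transfers to $L_{\rm lin}$. ■

## VI. Maximum Noise Level Estimation

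Now fix the box and $\epsilon$, and let the noise covariance be $\sigma^2C_w$. Let $\sigma^2_{\rm lin}$ and $\sigma^2_{\rm all}$ be the suprema of the noise levels at which a linear estimator and an arbitrary estimator, respectively, can meet the requirement. Here the cost of linearity is much larger than in Theorem 2.

*Theorem 6:* For every real box, $\sigma^2_{\rm all}\le2\kappa\,\sigma^2_{\rm lin}$. Conversely, there is an absolute $c>0$ such that, for every $\kappa\ge1$, some model on the cube $[-1,1]^3$ with condition number $\kappa$ and $\epsilon=2.6$ has $\sigma^2_{\rm all}/\sigma^2_{\rm lin}\ge c\kappa$.

*Proof:* Consider first the interval $[-b,b]$ in noise of variance $v$, and put $r=b^2/v$. The linear minimax MSE is $b^2/(1+r)$. With $g\sim N(0,1)$, the uniform prior on $\pm b$ has Bayes risk
$$b^2\left[1-E\tanh(r+\sqrt r\,g)\right]\ge b^2(1-r),$$
because $\tanh$ is odd and 1-Lipschitz. The nonlinear minimax MSE is also at least $0.8\,b^2/(1+r)$ [5]. Using the first bound for $r\le1/2$ and the second otherwise, it is at least $b^2/(1+2r)$. This is the linear minimax MSE at variance $v/2$.

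Suppose that some estimator meets the requirement at level $\sigma^2$, and let $v=\sigma^2\lambda_{\min}(\Sigma)$. The LS estimate is sufficient, and reducing its covariance to $vI$ cannot increase the minimax MSE. In white noise, the minimax MSE on a box is the sum of the scalar values [5]. Hence the scalar linear minimax errors at variance $v/2$ add up to at most $\epsilon$. At level $\sigma^2/(2\kappa)$, the LS covariance is at most $(v/2)I$, so coordinatewise linear shrinkage meets the requirement. This proves the upper bound.

For the example, let $h=(2,2,1)^T$, $\Pi=I-hh^T/9$, $H=I$, and $C_w=\kappa\Pi+hh^T/9$. Define an odd function $\psi:\mathbb R\to\mathbb R^3$ by linear interpolation of
$$\psi(0)=0,\qquad\psi(1)=(\tfrac16,\tfrac16,\tfrac13),\qquad\psi(u)=(\tfrac12,\tfrac12,0)\ \text{ for }u\ge3.$$

The planes $h^Tx=\pm1,\pm3$ divide the cube into polytopes, on each of which $\|\psi(h^Tx)-x\|^2$ is convex. Up to overall sign and exchange of the first two coordinates, their vertices are
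$$(1,-1,1),\quad(1,0,-1),\quad(1,1,-1),\quad(1,0,1),\quad(1,1,1).$$
The squared error is $5/2$ at the first two and $3/2$ at the others. Since $\psi$ is $\frac12$-Lipschitz, the estimator $\psi(h^Ty)$ has root MSE at most $\sqrt{5/2}+3\sigma/2$. It meets the requirement for every $\sigma\le1/50$, regardless of $\kappa$.

Now put probabilities $3/7,3/7,1/7$ on $(1,-1,1)$, $(-1,1,1)$, and $(1,1,-1)$. Their second moment matrix $S$ is positive definite, with $Sh=\frac37(1,1,1)^T$ and $h^TSh=15/7$. Every linear estimator has worst-case MSE at least
$$\min_G\left\{\operatorname{Tr}\left[(I-G)S(I-G)^T\right]+\sigma^2\kappa\operatorname{Tr}(G\Pi G^T)\right\}.$$
The minimizers are bounded because $S\succ0$. As $\sigma^2\kappa\to\infty$, this quantity therefore tends to the minimum subject to $G\Pi=0$, which is
$$\operatorname{Tr}S-\frac{\|Sh\|^2}{h^TSh}=\frac{96}{35}>2.6.$$
Thus $\kappa\,\sigma^2_{\rm lin}$ is bounded by an absolute constant, while $\sigma^2_{\rm all}\ge1/2500$. ■

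## VII. Discussion

In real Gaussian noise, the two families of parameter sets named in [1] behave differently. On ellipsoids, no estimator improves the robustness of the linear MPS estimator by more than a factor of $\pi$. On cubes, the largest improvement is $\sqrt{2\ln d}+o(1)$ as $d=\min(m,\kappa)\to\infty$. A large gain on a cube thus requires both high dimension and poor conditioning.

The two notions of robustness also behave differently. In fixed dimension, the gain in the size of a box is bounded. The gain in tolerable noise variance can be proportional to $\kappa$ with only three parameters.

The upper bounds use Gaussian noise, so they also limit estimators required to work for every noise law with the given covariance. The example of Theorem 3 is asymptotic, and we do not claim that its estimator is computationally efficient. The coefficient of $\ln\ln d$ remains undetermined, as does the existence of a dimension-free bound in terms of $\kappa$ on the parameter gain for boxes with unequal sides.
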